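# Mutual Enrichment over All Position Weight Matrices and the Statistical Limits of De Novo Motif Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A motif finder reports the best position weight matrix (PWM) that it can find in a ranked list of sequences, whereas mmHG p-values apply to a matrix fixed in advance. In this paper we determine the correction that the search requires. Consider PWMs of width $K$ over $q$ letters, put $d=(q-1)K$, and let the list contain $N=e^{O(K)}$ sequences. We show that a best score below $K^{-(1+o(1))d}$ is significant for arbitrary sequences of arbitrary lengths, and that some lists require this threshold. For random sequences, with $K$ of order $\log N$, the threshold is $K^{-(1/2+o(1))d}$. The latter is also a detection limit: the optimized mmHG statistic detects stronger motifs, and no test reliably detects weaker ones.

## 1 Introduction

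Binding assays such as ChIP-seq rank sequences by a measured signal, and a common next step is to look for a motif that explains the top of the ranking. The mHG statistic [2] assesses an exact word in this setting without fixing a cutoff. The mmHG statistic [3] extends it to two rankings of the same elements. Leibovich and Yakhini [1] observed that a PWM supplies such a second ranking. They bounded the tail of mmHG for a random permutation and used the bound in the tool mmHG-Finder.

Their bound accounts for the choice of the two cutoffs. In de novo discovery, however, the matrix is chosen from the data too, and as noted in [1] the search ranges in principle over all PWMs. This raises two questions. How good a score does the best PWM attain on a meaningless ranking? How strong must a real motif be to stand out? For other motif scores, such questions have been studied by Hertz and Stormo [4], Keich and Pevzner [5], and Zia and Moses [6].

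For exact DNA words one can correct for $4^K$ tests, and for IUPAC words for $15^K$. Thresholded PWMs define $e^{\Theta(K^2)}$ different sets of words [7], and the resulting tests are highly dependent. The general counting bounds of multiple-instance learning [8] give a correction of $\exp(O(K\log(NM)))$ for $N$ sequences of length $M$. When the width is of order $\log N$, neither argument improves on $e^{O(K^2)}$.

In this work we show that the logarithm of the required correction has order $K\log K$, and we find its leading constant. With $d=(q-1)K$, it is $(1+o(1))\,d\log K$ for the worst list of sequences (Theorems 1 and 2). It is $(\frac12+o(1))\,d\log K$ for random sequences (Theorem 3), and no other test has a lower detection threshold (Theorem 4). On random DNA, therefore, all PWMs of width $K$ together behave like $K^{(3/2+o(1))K}$ independent tests.

## 2 Background and Definitions

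### 2.1 Enrichment at a Pair of Cutoffs

Let $Y_n\subseteq[N]$ be the first $n$ elements of the experimental ranking. Under the null model the ranking is uniformly random. A set $A$ with $|A|=k$ and $|A\cap Y_n|=b$ has the p-value
$$\mathrm{hgt}(N,n,k,b)=\sum_{i\ge b}\binom ki\binom{N-k}{n-i}\Big/\binom Nn .$$
For $0<n,k<N$ put $\alpha=b/k$, $\beta=(n-b)/(N-k)$, $\rho=n/N$ and
$$G=k\,\mathrm{kl}(\alpha,\rho)+(N-k)\,\mathrm{kl}(\beta,\rho),$$
where kl is the Bernoulli divergence. This is $N$ times the mutual information of the $2\times2$ table.

The first term of hgt equals $e^{-G}$ times two binomial probabilities divided by a third, each evaluated at its mode. Also, $G$ increases with $b$ once $\alpha\ge\beta$. Hence
$$\mathrm{hgt}\ge N^{-2}e^{-G},\qquad\text{and}\qquad \mathrm{hgt}\le (N+1)^2e^{-G}\ \text{ if }\alpha\ge\beta. \tag{1}$$

### 2.2 PWM Motifs and Their Top Sets

Fix an alphabet $\Sigma$ of size $q\ge2$. A PWM is any real array $W(j,a)$, $j\in[K]$, $a\in\Sigma$. It gives a word $x\in\Sigma^K$ the score $W(x)=\sum_jW(j,x_j)$. A *window* of a sequence is a substring of length $K$ together with its position. As in [1], a sequence receives the score of its best window.

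A *halfspace* is a set of words $H=\{x:W(x)\ge\tau\}$. A sequence *hits* $H$ if one of its windows lies in $H$. Given sequences $S_1,\dots,S_N$, a *top set* is a set
$$A_H=\{i:S_i\text{ hits }H\}.$$
Thus top sets are the prefixes of PWM-induced rankings that do not separate tied sequences.

### 2.3 The mmHG Statistic of a Discovered Motif

We optimize the mmHG score over all PWMs, with the PWM cutoff in the upper half of its list:
$$s^*=\min\big\{\mathrm{hgt}(N,n,|A|,|A\cap Y_n|):\ n\le N,\ A\text{ a top set},\ |A|\le N/2\big\},\qquad T=-\log s^* .$$
No search procedure with such cutoffs can report a score below $s^*$. A tail bound for $T$ therefore gives a valid p-value for all of them.

Throughout, $K$ is large, $d=(q-1)K$ and $L=\log K$. Constants $C$, and constants in $O(\cdot)$ and $\Omega(\cdot)$, may change from line to line. They depend only on $q$ and, where these appear, on $\mu$ and $\varepsilon$. We will use the following count, valid for $d'\le d$, $R\ge1$ and $z_0\in\mathbb R^{d'}$:
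$$\#\{z\in\mathbb Z^{d'}:\|z-z_0\|_1\le CdR\}\le e^{Cd}\sum_z e^{-\|z-z_0\|_1/R}\le e^{O(K)}R^{d'}. \tag{2}$$

## 3 Bounds and Results

### 3.1 A First Upper Bound: Counting Frequency Matrices

Let $A$ be a top set of size $k$, defined by $(W,\tau)$. Choose a best window $x^i$ in each $S_i$, $i\in A$. The *count matrix* of $A$ is $c(j,a)=\#\{i\in A:x^i_j=a\}$. The next lemma adapts Chow's argument for threshold functions [9] to maxima over windows.

**Lemma 1.** *Let $A'$ be a top set of the same size, possibly for another PWM, with chosen windows $x'^i$ and count matrix $c'$. Then*
$$\langle W,c-c'\rangle\ \ge\ \sum_{i\in A'}\big(\tau-W(x'^i)\big)_+ . \tag{3}$$
*Consequently the count matrix determines the top set, and any list of sequences has at most $\binom{k+q-1}{q-1}^K\le(k+1)^d$ top sets of size $k$.*

*Proof.* The left side equals $\sum_{i\in A}(W(x^i)-\tau)-\sum_{i\in A'}(W(x'^i)-\tau)$. All terms of the first sum are nonnegative. A positive term of the second sum has $i\in A$ and is at most the corresponding term of the first. This gives (3). If its left side vanishes, then $A'\subseteq A$, so $A'=A$. Finally, each column of $c$ is a composition of $k$ into $q$ parts. ∎

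A union bound now gives an explicit correction in which the sequence lengths do not appear:
$$P(s^*\le s)\le s\,N\sum_{k\le N/2}\binom{k+q-1}{q-1}^K. \tag{4}$$

### 3.2 A Refined Upper Bound for Arbitrary Sequences

The correction in (4) is roughly $N^d$. We improve it by showing that only small top sets of a random sublist need to be counted. Let $Z_\gamma$ contain each index independently with probability $\gamma$.

**Lemma 2.** *Let $(n,k,b)$ satisfy $0<n<N$, $0<k\le N/2$ and $G>0$, and put $g=G+K$. There is a rate $\gamma$, not depending on the sequences, such that every family $\mathcal A$ of top sets satisfies*
$$P\big(\exists A\in\mathcal A:|A|=k,\ |A\cap Y_n|=b\big)\le NC^Ke^{-G}\;E\,\#\{A\cap Z_\gamma:A\in\mathcal A,\ |A\cap Z_\gamma|\le Cg\log^2g\}.$$

*Proof.* Replacing $Y_n$ by its complement if necessary, assume $\lambda:=\alpha+\beta\le1$. Put $\delta=(\alpha-\beta)/\lambda\ne0$. We have $|\alpha-\rho|\ge\lambda|\delta|/2$ and $\mathrm{kl}(\alpha,\rho)\ge(\alpha-\rho)^2/(2\lambda)$, so
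$$2k\lambda\le k_0:=16g/\delta^2 .$$

*Change of measure.* Let $P_A$ be the law of a set $Y$ that contains indices independently, with probability $\alpha$ inside $A$ and $\beta$ outside. If $|A|=k$, $|Y|=n$ and $|A\cap Y|=b$, then
$$P_A(Y)=e^G\rho^n(1-\rho)^{N-n}\ge \frac{e^G}{(N+1)\binom Nn}.$$
The probability in the lemma is thus at most $(N+1)e^{-G}\sum_Y\max_AP_A(Y)$, taken over such pairs.

We can generate $Y$ by drawing $Z=Z_\lambda$ and keeping each $i\in Z$ with probability $(1+\delta)/2$ if $i\in B:=A\cap Z$, and $(1-\delta)/2$ otherwise. Call this conditional law $P^Z_B$. Given a set $Y$ as above, the mean of $|A\cap Z|$ under $P_A$ is $k\lambda$. Hence $|A\cap Z|\le k_0$ with conditional probability at least $1/2$, and
$$\sum_Y\max_AP_A(Y)\le 2\,E_Z\sum_{Y\subseteq Z}\max_{B\in\mathcal B}P^Z_B(Y),\qquad \mathcal B=\{A\cap Z:A\in\mathcal A,\ |A\cap Z|\le k_0\}. \tag{5}$$

Fix $Z$. Put $\ell=\log g$ and $\gamma_0=C_1\delta^2\ell^2$, with $C_1$ a large constant. If $\gamma_0\ge1$, then $k_0\le Cg\ell^2$ and the inner sum is at most $|\mathcal B|$, so $\gamma=\lambda$ works. Assume now that $\gamma_0<1$, so that $|\delta|\le1/2$.

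*Packing.* Suppose that $J$ members of $\mathcal B$ have pairwise Hamming distances greater than $r$. Sample $Z'\subseteq Z$ at a rate $\gamma'\ge\min\{1,\log(4J)/r\}$. A given member shares its trace on $Z'$ with another member with probability at most $1/4$. Its trace is larger than $2k_0\gamma'$ with probability at most $1/2$. Therefore
$$J\le4\,E\,\#\{B\cap Z':B\in\mathcal B,\ |B\cap Z'|\le2k_0\gamma'\}. \tag{6}$$
These traces are top sets of a sublist, so Lemma 1 gives $J\le4(1+2k_0\log(4J)/r)^{d+1}$. It follows that
$$\log(4J)\le CK\log(Kk_0/r)\qquad(0<r\le k_0). \tag{7}$$
Take $r=K/(\delta^2\ell)$ and a maximal packing. By (7), $\log(4J)/r\le\gamma_0$, so (6) holds with $\gamma'=\gamma_0$. The lemma follows with $\gamma=\lambda\gamma_0$ once we show that a ball of radius $r$ contributes at most $C^K$ to the inner sum of (5).

*One ball.* Let $B_0$ be its center. Put $\xi_i=1$ if $Y$ and $B_0$ agree at $i$, and $\xi_i=-1$ otherwise. Under $P^Z_{B_0}$ these signs are independent with mean $\delta$. With $\omega=\log\frac{1+\delta}{1-\delta}$,
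$$P^Z_B(Y)/P^Z_{B_0}(Y)\le e^{\omega X_B},\qquad X_B=\sum_{i\in B\triangle B_0}(\delta-\xi_i).$$
The process $X_B$ has subgaussian increments for the metric $|B\triangle B'|^{1/2}$. Dudley's inequality [10, Theorem 8.1.6] states that, with probability at least $1-2e^{-z^2}$, the oscillation of such a process is at most
$$C\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+z\cdot\mathrm{diam}\Big),$$
where $\mathcal N$ is the covering number. Here the diameter is at most $\sqrt{2r}$. By (7), the integral is at most $C\sqrt{rK\ell}=CK/|\delta|$. Since $|\omega|\le3|\delta|$,
$$E\exp\big(|\omega|\max_B|X_B|\big)\le Ce^{CK+C\delta^2r}\le e^{O(K)}. \qquad∎$$

**Theorem 1.** *For any $N$ sequences of any lengths, a uniformly random ranking, and $t\ge K$,*
$$P(T\ge t)\le N^6\,(Ct\log^2t)^{d+1}\,e^{-t}.$$
*In particular, if $\log N=O(K)$, then $T\le d\log K+O(K\log\log K)$ with probability tending to one.*

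*Proof.* The bound exceeds 1 unless $t>\max\{2\log N,3(d+1)\}$, so assume this. By (1), the event $T\ge t$ requires one of at most $N^3$ triples with $G\ge t-2\log N$. By Lemmas 1 and 2, each occurs with probability at most $Ne^{-G}(Cg\log^2g)^{d+1}$. For $G\le t$ this is at most $N^3e^{-t}(Ct\log^2t)^{d+1}$, and for $G\ge t$ it decreases in $G$. ∎

### 3.3 Assessment of Tightness

Theorem 1 has the optimal leading constant. To see this we store information in a PWM as in the write-once memories of Rivest and Shamir [11].

**Theorem 2.** *The largest number of sequences for which every subset is a top set is $d\log_2K+O(K\log\log K)$. Hence there is a list of $O(K\log K)$ sequences on which every ranking has $T\ge d\log K-O(K\log\log K)$.*

*Proof.* The upper bound follows from $2^N\le(N+1)^{d+1}$. For the construction let $\Sigma=\{0,\dots,q-1\}$ and $g=\lceil L\rceil$. We use $K'=K-O(\sqrt K)$ data columns, where $g$ divides $K'$.

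Start from $y^0=0\in\Sigma^{K'}$. At step $r=1,\dots,(q-1)K'/g$, obtain $y^r$ by adding 1 to $g$ of the coordinates that have the minimum value. The number $D_r$ of choices depends only on $r$, and
$$\prod_rD_r=\big(K'!/g!^{K'/g}\big)^{q-1}.$$
Put $b_r=\max\{0,\lfloor\log_2(D_r/K^2)\rfloor\}$. Then $\sum_r b_r=d\log_2K-O(K\log\log K)$.

There is a map $f_r:\Sigma^{K'}\to\{0,1\}^{b_r}$ that takes every value on the successors of every possible $y^{r-1}$. Indeed, a random map fails with probability at most $(2q)^Ke^{-K^2}<1$. Thus all the strings $f_r(y^r)$ can be prescribed simultaneously by a suitable chain.

Given a chain, let $t(j,a)$ be the step at which coordinate $j$ reaches $a$. Define
$$\mathrm{cost}(y)=\sum_j\sum_{a=1}^{y_j}t(j,a).$$
Each step occurs $g$ times among the $t(j,a)$. A vector with coordinate sum $rg$ therefore has cost at least $z_r=gr(r+1)/2$, with equality only for $y^r$. Append $O(L)$ columns holding an integer $z$ in binary. The score $z-\mathrm{cost}(y)$ is then given by a PWM.

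For each $r$ and each $i\le b_r$, let $S_{r,i}$ be the concatenation of all words $(y,z_r)$ with $\sum_j y_j=rg$ and $f_r(y)_i=1$. To exclude misaligned windows, begin each word with $h=\lceil\sqrt K\rceil$ ones and a zero, and end it with a zero. Insert $O(\sqrt K)$ further zeros so that it has length $K$ and no other run of $h$ ones. Give a large negative weight to every letter other than 1 in the first $h$ columns, and weight zero to all other new entries.

The sequences do not depend on the chain, and $S_{r,i}$ has nonnegative score exactly when $f_r(y^r)_i=1$. So every subset is a top set. In particular $Y_{\lfloor N/2\rfloor}$ is one, which gives $T\ge\log\binom N{\lfloor N/2\rfloor}$. ∎

### 3.4 Counting Top Sets in Random Sequences

Now let all letters be independent with a fixed law $\mu$ of full support. We also write $\mu$ for the law of a word. Sequences have length $M$ and $m=M-K+1$ windows, and $p(H)$ is the probability that a sequence hits $H$. Considering disjoint windows gives $p(H)\ge1-e^{-m\mu(H)/K}$, so
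$$m\mu(H)\le2K\,p(H)\qquad\text{if }p(H)\le3/4. \tag{8}$$

Put $\kappa=KL^5$. Lemma 1 allows $K^{(1+o(1))d}$ top sets of size at most $\kappa$. Our main technical result is that random sequences have at most about the square root of this number.

**Proposition 1.** *For any $n$ and any $M\ge K$, among $n$ random sequences the expected number of distinct sets $A_H$ with $|A_H|\le\kappa$ and $p(H)\le3/4$ is at most $(\sqrt K\,L^{13})^d$.*

We need two lemmas. Call a sequence *$H$-crowded* if at least $L$ of its windows lie in $H$. We identify a normalized count matrix $c/k$ with the product measure having these marginals, and write $D$ for the Kullback–Leibler divergence.

**Lemma 3.** *With probability at least $1-K^{-2d}$, the following statements hold simultaneously for all halfspaces $H$. Statement (a) alone fails with probability at most $e^{-KL^2}$.*

- *(a) $\big||A_H|-np(H)\big|\le np(H)/4+KL^3$.*
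- *(b) At most $2nm\mu(H)+K^2L^3$ windows lie in $H$.*
- *(c) If $nm\mu(H)\le K^2$ and a sequence is $H$-crowded with probability at most $1/n$, then at most $C_2K$ sequences are $H$-crowded, where $C_2$ is a constant.*
- *(d) The count matrix $c$ of any $k\le\kappa$ windows from distinct sequences satisfies $kD(c/k\,\|\,\mu)\le k\log(nm)+KL^2$.*

*Proof.* (a) We symmetrize as in [12]. Suppose $H$ violates (a), with deviation $\Delta$. By Chebyshev's inequality, an independent second sample deviates by at most $\Delta/2$ with probability at least $1/2$. The total number $w$ of hits in both samples then lies in $[KL^3/2,10\Delta]$, and the two counts differ by at least $w/20$. Randomly exchange corresponding sequences of the two samples. Lemma 1 and Hoeffding's inequality bound the failure probability by
$$4\sum_{w\ge KL^3/2}(w+1)^de^{-w/800}\le e^{-KL^2}.$$

(b) Windows whose starting positions agree modulo $K$ are independent words. Apply (a) to each of the $K$ classes.

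(c) Suppose $H$ violates (c), with $C_2\ge2$. Add $(K-1)n$ independent sequences. With probability at least $1/2$, at most $2K$ of them are crowded. In that case at least half of all crowded sequences are in the original sample.

If (b) holds for the enlarged sample, then $H$ contains at most $3K^3$ of its windows. By Lemma 1, applied to the list of windows, there are at most $(3K^3+1)^{d+1}$ possible sets of crowded sequences. Under a random reordering, a given set of size $w\ge C_2K$ has at least half its members in the first $n$ places with probability at most $(4/K)^{w/2}$. For large $C_2$ the total failure probability is below $K^{-3d}$.

(d) Given windows from distinct sequences have count matrix $c$ with probability at most $e^{-kD(c/k\|\mu)}$. Sum over at most $(nm)^k$ choices of windows and $(\kappa+1)^{d+1}$ matrices. ∎

For a positive product measure $Q=\bigotimes_jQ_j$ on words, let $\theta_Q(j,a)=\log(Q_j(a)/\mu(a))$ be its log-odds PWM. Markov's inequality gives $\mu\{\theta_Q\ge\tau\}\le e^{-\tau}$.

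**Lemma 4.** *If $I=D(Q\|\mu)$, then*
$$\mu\{\theta_Q\ge I-4L\}>K^{-8}e^{-I}. \tag{9}$$
*Every nonempty halfspace can be written as $H=\{\theta_Q\ge\tau\}$ with $e^{-\tau}\le K^{12}\mu(H)$.*

*Proof.* Under $Q$ the score $\theta_Q$ has mean $I$ and variance $O(K)$. By Cantelli's inequality, each of the events $\theta_Q\ge I-1$ and $\theta_Q\le I+1$ has probability $\Omega(1/K)$. This remains true if we also require $Q_j(x_j)\ge K^{-3}$ for all $j$.

Draw two independent words from $Q$ and change the first into the second, one position at a time. Each intermediate word has law $Q$. With probability $\Omega(K^{-2})$ the two endpoints lie in the two restricted events. Every step then changes the score by at most $4L$, so some word on the path has $|\theta_Q-I|\le4L$. Hence $Q(|\theta_Q-I|\le4L)=\Omega(K^{-3})$. Since $\mu=Qe^{-\theta_Q}$, (9) follows.

Now let $H=\{W\ge\tau_0\}$ and take $Q\propto\mu e^{\lambda W}$ with $\lambda>0$. Then $H=\{\theta_Q\ge\tau\}$ for $\tau=\min_H\theta_Q$. If $\mu(H)\ge K^{-8}$, any sufficiently small $\lambda$ works. Otherwise, note that $D(Q\|\mu)$ varies continuously from 0 to a limit of at least $\log(1/\mu(H))$. Choose $\lambda$ with $I=\log(1/\mu(H))-8L$. By (9), the level set $\{\theta_Q\ge I-4L\}$ has larger measure than $H$ and so contains it. Thus $\tau\ge\log(1/\mu(H))-12L$. ∎

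To handle overlapping windows, set $Q_j=\mu$ for $j\notin[K]$ and define
$$\Delta_h(Q,Q')=\sum_{j\in\mathbb Z}\|Q_j-Q'_{j-h}\|_2^2 .$$
Let the window $x'$ start $h$ positions after $x$. Markov's inequality for $e^{(\theta_Q(x)+\theta_{Q'}(x'))/2}$ gives
$$P\big(\theta_Q(x)\ge\tau,\ \theta_{Q'}(x')\ge\tau\big)\le e^{-\tau}\prod_j\sum_a\sqrt{Q_j(a)Q'_{j-h}(a)}\le e^{-\tau-\Delta_h(Q,Q')/8}. \tag{10}$$

*Proof of Proposition 1.* The number of sets is always at most $(\kappa+1)^{d+1}\le K^{2d}$, so we may assume (a)–(d). For each nonempty set $A$ being counted, fix a representation $H=\{\theta\ge\tau\}$, $\theta=\theta_Q$, from Lemma 4. Let $k=|A|$ and fix its count matrix $c$.

By (a), $np(H)\le2\kappa$. By (8), $nm\mu(H)\le K^3$, and hence
$$nm\,e^{-\tau}\le K^{15}. \tag{11}$$
Since $\langle\theta,c\rangle\ge k\tau$, statement (d) gives
$$kD(c/k\,\|\,Q)=kD(c/k\,\|\,\mu)-\langle\theta,c\rangle\le16KL^6. \tag{12}$$

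**Step 1: Self-overlapping motifs.** Suppose $\Delta_h(Q,Q)\le L^2$ for some $0<h<K$. Write $c_j$ for the columns of $c$, with $c_j=k\mu$ for $j\le0$. Pinsker's inequality and (12) give $\sum_j\|c_j-kQ_j\|_2^2\le32K^2L^{11}$. Therefore
$$\sum_{j=1}^K\|c_j-c_{j-h}\|_2^2\le CK^2L^{12}.$$
Given $k$ and $h$, these differences determine $c$, and they have $d$ free coordinates in a translate of $\mathbb Z^d$. By Cauchy–Schwarz, (2) and Lemma 1, this case accounts for at most $(C\sqrt KL^6)^d$ sets. From now on assume $\Delta_h(Q,Q)>L^2$ for all $0<h<K$.

**Step 2: A short signature.** Let $a_j$ be a most likely letter of $Q_j$. The $d$ pairs $(j,b)$ with $b\ne a_j$ are called *entries*. Their weights are $w(j,b)=\theta(j,b)-\theta(j,a_j)$.

An entry is *rare* if $Q_j(b)<K^{-1/2}$. Group the other entries into at most $q^2L$ classes according to $(a_j,b,\lfloor\log Q_j(b)\rfloor)$. Within a class, weights differ by at most $1+\log q$.

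Put $r=\lfloor K/L^2\rfloor$. Call the $r$ lightest and the $r$ heaviest entries of each class *extreme*, or all of its entries if it has at most $2r$. There are $O(K/L)$ extreme entries. The rest of a class is its *core*.

Let $u\le1+\log q$ be the largest range of weights in a core, with $u=0$ if all cores are empty. On each core write
$$w=(\text{least weight in that core})+u\cdot f,\qquad 0\le f\le1,$$
taking $f=0$ if $u=0$. On the core entries define $v=f+c/k\in[0,2]$. With $R=\sqrt KL^5$, the *signature* of $A$ records:

- the size $k$, the letters $a_j$, and the class and status of every entry;
- the counts $c(j,b)$ of the rare and extreme entries, and the sum of the counts over each core;
- the integer $\lfloor Rv(j,b)\rfloor$ for each core entry.

The first item has at most $(CL)^d$ values. The extreme counts and core sums have $e^{O(K)}$ values, and each core entry has at most $2R+1$.

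Let $X$ be the number of rare entries used by a word. By the variational inequality for divergence and (12), the rare counts have total at most
$$kD(c/k\,\|\,Q)+k\log E_Qe^X\le16KL^6+2q\kappa\sqrt K\le CdR .$$
By (2), they cost a factor $R$ per rare entry, times $e^{O(K)}$. So there are at most $(C\sqrt KL^6)^d$ signatures.

**Step 3: Sets with the same signature.** Let $A$ and $A'$ share a signature, and use primes for the objects attached to $A'$. The recorded counts cancel, leaving
$$\langle\theta,c-c'\rangle=u\langle f,c-c'\rangle,\qquad\langle\theta',c'-c\rangle=u'\langle f',c'-c\rangle,$$
where the products on the right run over core entries. If $u=0$ or $u'=0$, then (3) gives $A=A'$. Otherwise both products are nonnegative, by (3). Their sum is
$$k\Big\langle f-f',\frac{c-c'}k\Big\rangle\le\frac k4\|v-v'\|_2^2\le\frac{\kappa d}{4R^2}\le\frac KL .$$
Define the *depth* of a word $x$ as $(\tau-\theta(x))_+/u$. Applying (3) once more,
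$$\text{the chosen windows of }A'\text{ have total depth at most }K/L. \tag{13}$$
Fix $A$ with $u>0$. It remains to count the sets $A'$ that share its signature.

**Step 4: Lowering the threshold by $u$.** Let $H^+=\{\theta\ge\tau-u\}$. We claim that
$$\mu(H^+)\le C\mu(H). \tag{14}$$
Take a class whose core has range $u$. Let its letters be $(a,b)$, with $Q_j(b)\in[\nu,e\nu)$ and $\nu\ge K^{-1/2}/e$. Let $J_1$ and $J_2$ be the columns of its $r$ lightest and $r$ heaviest entries.

Call a word *balanced* if it has at least $r\nu/2$ letters $b$ in $J_1$, at least $r/(2q)$ letters $a$ in $J_2$, and at most $6r\nu$ letters $b$ in $J_2$. By Chernoff bounds, unbalanced words have $Q$-probability at most $e^{-K^{1/3}}$. The unbalanced part of $H^+$ therefore has $\mu$-measure at most $e^{-\tau+u-K^{1/3}}\le\mu(H)$.

In a balanced word of $H^+$, exchange a letter $b$ in $J_1$ with a letter $a$ in $J_2$. This preserves its $\mu$-probability and raises its score by at least $u$, so the result lies in $H$. Each such word admits at least $r^2\nu/(4q)$ exchanges. Each result arises from at most $r(6r\nu+1)\le7r^2\nu$ exchanges. The balanced part of $H^+$ thus has measure at most $28q\,\mu(H)$, proving (14).

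**Step 5: The windows in $H^+$.** Let $\xi=m\mu(H)$. By (10) and Lemma 4, the number of windows of one sequence in $H$ has second moment at most $2\xi+\xi^2$. Hence $p(H)\ge\xi/(2+\xi)$. As $p(H)\le3/4$, we get $\xi\le6$ and $\xi\le8p(H)$. By (14),
$$m\mu(H^+)\le C,\qquad nm\mu(H^+)\le C\kappa .$$
An $H^+$-crowded sequence has either two overlapping windows or $\lceil L\rceil$ disjoint windows in $H^+$. By (10) and (11), the expected number of such sequences is at most
$$CK^{16}e^{-L^2/8}+\kappa\,C^{L}/\lceil L\rceil!\le1 .$$
By (c), at most $C_2K$ sequences are $H^+$-crowded. By (a), at most $C\kappa$ sequences hit $H^+$. So the set $\mathcal W$ of windows that lie in $H^+$ and belong to uncrowded sequences has at most $CKL^6$ elements.

**Step 6: Counting the sets $A'$.** The set $A'=A_{H'}$ is determined by three pieces of information.

1. Its $H^+$-crowded members. There are at most $2^{C_2K}$ choices.
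2. The set $\mathcal W\cap H'$. Halfspaces of words have VC dimension at most $d+1$, so Sauer's lemma allows at most $(CL^6)^{d+1}$ choices.
3. Its chosen windows of depth greater than 1.

For the third piece, (b) and (11) show that at most $K^{17z}$ windows have depth at most $z$, for every $z\ge1$. The sum of $K^{-35\,\mathrm{depth}}$ over windows of depth greater than 1 is therefore at most $\sum_{i\ge1}K^{17(i+1)-35i}\le1$. By (13), the number of choices is at most
$$K^{35K/L}\prod\big(1+K^{-35\,\mathrm{depth}}\big)\le e^{35K+1},$$
where the product runs over the same windows.

Each signature is thus shared by at most $(CL^6)^{d+1}$ sets. Together with Steps 1 and 2, this proves the proposition. ∎

### 3.5 The p-value for Random Sequences and the Limit of Motif Detection

Fix $0<\varepsilon<1$, and let $K\to\infty$ with
$$e^{\varepsilon K}\le N\le e^{K/\varepsilon},\qquad K\le M\le q^{(1-\varepsilon)K}.$$
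The first condition says that the width is of order $\log N$. The second ensures that one sequence contains only a small fraction of all words. Put $t_0=\frac d2\log K$.

**Theorem 3.** *For random sequences ranked at random, uniformly in $0\le t\le K\log^2K$,*
$$\log P(T\ge t)=-(t-t_0)_++O(K\log\log K).$$
*Moreover, $T=t_0+O(K\log\log K)$ with probability tending to one.*

To describe a real motif, index the sequences by rank. Take a halfspace $H$ with $K^4/N\le p:=p(H)\le1/4$, and a *strength* $\chi\in[K,2K\log^2K]$. Put $\eta=\sqrt{2\chi/N}$.

Under the alternative $P_{H,\chi}$ the sequences are independent. Those in the first $\lfloor N/2\rfloor$ places hit $H$ with probability $p+\eta\sqrt{p(1-p)}$, and the others with probability $p-\eta\sqrt{p(1-p)}$. Conditioned on hitting or missing $H$, a sequence has the background law. As shown below, $\chi+o(1)$ is the divergence of this model from the null model $P_0$.

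**Theorem 4.** *There is a constant $C$ with the following properties.*

- *(a) If $\chi\ge t_0+2CK\log\log K$, the test that rejects when $T\ge t_0+CK\log\log K$ has both error probabilities tending to zero, uniformly in $H$.*
- *(b) If $\chi\le t_0-CK\log\log K$, every test satisfies $P_0(\text{reject})+\max_HP_{H,\chi}(\text{accept})\ge1-o(1)$.*

*Proof of Theorems 3 and 4.*

**The upper tail.** By Lemma 3(a), except with probability $e^{-KL^2}\le e^{-t}$, every $H$ with $|A_H|\le N/2$ has $p(H)\le3/4$. Condition on the sequences, apply Lemma 2 to $\mathcal A=\{A_H:p(H)\le3/4\}$, and average.

If $G\le2KL^2$, then $Cg\log^2g\le\kappa$. The sublist $Z_\gamma$ consists of independent random sequences, so Proposition 1 applies. If $G>2KL^2$, Lemmas 1 and 2 bound the probability of the triple by $Ne^{-G/2}\le Ne^{-t}$. Summing over triples as in Theorem 1,
$$P_0(T\ge t)\le N^6C^K(\sqrt KL^{13})^de^{-t}=e^{t_0-t+O(K\log\log K)}. \tag{15}$$

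**One planted motif.** The likelihood ratio of $P_{H,\chi}$ is $\Lambda_H=\prod_i(1\pm\varphi_H(S_i))$, with the plus sign in the upper half, where
$$\varphi_H=\eta\,\frac{\mathbf 1_{\text{hits }H}-p}{\sqrt{p(1-p)}},\qquad|\varphi_H|\le2LK^{-3/2}.$$
By Taylor expansion, $\log\Lambda_H$ has mean $\chi+o(1)$ and variance $O(\chi)$ under $P_{H,\chi}$.

The observed hit frequencies in the two halves are $p+(\pm\eta+O_P(N^{-1/2}))\sqrt{p(1-p)}$. Expanding the mutual information of their table gives
$$G=\tfrac N8\big(2\eta+O_P(N^{-1/2})\big)^2\big(1+O_P(1/K)\big)=\chi+o_P(K).$$
Also $|A_H|\le N/2$ and $\alpha\ge\beta$ with probability tending to one. By (1) and Chebyshev's inequality, there is a constant $C_3\ge1$ such that, uniformly in $H$ and $\chi$,
$$P_{H,\chi}\big(T\ge\chi-C_3K,\ \Lambda_H\le e^{\chi+K}\big)\to1. \tag{16}$$
Together with (15), this proves Theorem 4(a).

**Many nearly disjoint motifs.** On the segment from $\mu$ to the point mass at its least likely letter, choose a letter distribution $\nu^*$ with $D(\nu^*\|\mu)=K^{-1}\log m+\varepsilon/4$. This value is at most $\log q-0.4\varepsilon$, so $\nu^*$ exists and its coordinates are bounded away from zero.

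Let each $Q_j$ range over a grid of mesh $K^{-1/2}$ in a neighborhood of $\nu^*$ of small constant size. Choose the size so that $D(Q_j\|\mu)$ stays within $\varepsilon/8$ of $D(\nu^*\|\mu)$. This gives at least $(\sqrt K/C)^d$ product measures.

For given $Q$ and $h$, (2) shows that at most $(CL)^d$ of these measures $Q'$ have $\Delta_h(Q,Q')\le L^2$. Greedy selection and the pigeonhole principle give a family $\mathcal Q$ and a number $I$ such that:

- $\log|\mathcal Q|\ge t_0-O(K\log\log K)$;
- $\Delta_h(Q,Q')>L^2$ for distinct members and all $|h|<K$;
- $D(Q\|\mu)\in[I,I+1]$ for all members.

The number $\xi=me^{-I}$ lies between $e^{-3\varepsilon K/8}$ and $e^{1-\varepsilon K/8}$. Put $H_Q=\{\theta_Q\ge I-4L\}$. By Markov's inequality, (8) and (9),
$$K^{-10}\xi\le p(H_Q)\le K^4\xi,$$
so each $H_Q$ is an admissible alternative. By (10), a sequence hits both of two different halfspaces in the family with probability at most
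$$K^8\xi^2+2K^5\xi e^{-L^2/8}\le K^{-13}\xi .$$
The two hit indicators thus have correlation at most $2K^{-3}$. Hence, for $Q\ne Q'$,
$$E_0\,\Lambda_{H_Q}\Lambda_{H_{Q'}}\le(1+2\eta^2K^{-3})^N=1+o(1).$$

**The second moment.** Define the truncated mixture
$$\bar\Lambda=\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\Lambda_{H_Q}\mathbf 1\{\Lambda_{H_Q}\le e^{\chi+K}\}.$$
By (16) and the preceding estimate,
$$E_0\big[\bar\Lambda\,\mathbf 1\{T\ge\chi-C_3K\}\big]\to1,\qquad E_0\bar\Lambda^2\le1+o(1)+e^{\chi+K}/|\mathcal Q| .$$
Take $\chi=t+C_3K$. The Cauchy–Schwarz inequality gives
$$P_0(T\ge t)\ge\frac{1-o(1)}{1+e^{t-t_0+O(K\log\log K)}}.$$
With (15), this proves both statements of Theorem 3.

Finally, let $\chi\le t_0-CK\log\log K$ with $C$ large. The same two estimates show that $\bar\Lambda\to1$ in $L^2(P_0)$. The untruncated mixture dominates $\bar\Lambda$ and has mean 1. The average of the laws $P_{H_Q,\chi}$ therefore approaches $P_0$ in total variation, which proves Theorem 4(b). ∎

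### 3.6 Comparison to Earlier Bounds

Zia and Moses [6] also count frequency matrices, in a large-deviation bound for the information content of an alignment. Their bound pays in addition for the choice of one window in every sequence. The VC bounds of Sabato and Tishby [8] give $O(K\log M)$ for the quantity in Theorem 2. For PWMs, Lemma 1 removes the dependence on $M$.

When $M=K$ and $q=2$, counting top sets is close to counting faces of a 0/1-polytope, and the same two exponents appear there. Following Bárány and Pór [13] and Gatzouras, Giannopoulos and Markoulakis [14], Friedland [15] obtained $K^{K/2}e^{-O(K)}$ facets from random points. Brazitikos and Pafis [16] study facet numbers for product and log-concave laws. Castillo and Ferroni [17] construct 0/1-polytopes with nearly $K!$ facets. Proposition 1 is an upper bound for discrete words, and it allows maxima over overlapping windows.

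Several ingredients of our proofs are classical. The sums in (5) are Shtarkov sums [18], and the packing argument behind (6) is Dudley's [19]. Lemma 4 uses exponential tilting, as does the work on random polytopes. Rounding the sum of a point and its normal vector in Step 2 follows an idea of Bronshtein and Ivanov [20]. Truncated second moments are standard in minimax testing [21].

## 4 Concluding Remarks

We have determined, to leading order in the exponent, the statistical cost of searching over all PWMs. For DNA the effective number of tests is $K^{(3+o(1))K}$ in the worst case and $K^{(3/2+o(1))K}$ for random sequences. In the random model, the optimized mmHG statistic attains the detection limit.

Apart from the explicit bound (4), our results contain unspecified constants. The error $O(K\log\log K)$ is not negligible at widths near ten, so a numerical calibration there needs the next term. Theorems 3 and 4 assume independent letters, and the upper bounds in Theorems 1 and 3 use the restriction of the PWM cutoff to the upper half of its list. We do not give an efficient algorithm for computing $T$. The sharp threshold for Markov backgrounds, and for cutoffs near the bottom of the list, remains open.
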